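# Learning Contextual Bandits from Self-Selected Feedback: The Exact Regret Exponent of Gated LinUCB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit model in a changing environment can protect itself by refusing rewards that contradict its predictions. The slave models of dLinUCB (Wu, Iyer and Wang, 2018) use such a gate, so each one selects its own training labels. We ask what this costs when the environment never changes. Let $\kappa$ be the ratio of the variance of the gate-truncated Gaussian noise to that of the full noise. We prove that in dimension $d$, with the best possible confidence radius, the worst-case regret is, up to logarithms,

$$T^{\min\{1,\ \frac12+d\,(\frac12-\kappa)_+\}}.$$

A gate calibrated to reject less than about $16.15\%$ of clean feedback therefore keeps the $\sqrt T$ rate. Past this threshold, the exponent grows linearly with the dimension until it reaches one. With a polylogarithmic radius, the regret is already linear in dimension two, and the master's test does not notice. Rescaling the accepted residuals restores $O(d\sqrt T\ln T)$ regret for every gate.

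## 1 INTRODUCTION

Contextual bandit algorithms such as LinUCB [1, 12] explore by means of a confidence bound around a ridge regression estimate. When user preferences may shift, the same bound can be used to screen feedback. In dLinUCB [17], a slave model absorbs an observation only if its prediction error is within the confidence bound plus a noise margin. A master model discards slaves that reject too often.

This screening changes the statistical problem. The acceptance window is centered on the slave's prediction, so the accepted noise leans toward the slave's current error. The confidence bound of [1], which is invoked in [17], requires centered noise and no longer applies. It is thus unclear whether a slave can learn even a stationary environment.

In this work we answer this question. Let $\delta_1$ be the nominal rejection rate of the gate. There is a critical value $\delta^*\approx0.1615$, independent of the dimension.

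- For $\delta_1<\delta^*$, the usual confidence and regret bounds hold up to constants.
- For $\delta_1>\delta^*$, we determine the best regret exponent over all radius schedules. It exceeds $1/2$ by an amount proportional to $d$, until it reaches one.
- For $\delta_1>\delta^*$ and $d\ge2$, single-slave dLinUCB has linear regret in a stationary environment. For a simple bounded noise distribution, this happens at every $\delta_1$.
- A one-line correction removes the threshold for Gaussian noise, without changing the acceptance rule.

The dependence on $d$ is the main finding. A narrow gate lets the normalized error grow polynomially while one coordinate is being learned. We show that the gate also lets this error pass to an unexplored coordinate, where it grows again by the same factor. The arm pools that cause this are fixed in advance and contain at most two arms.

## 2 RELATED WORK

Non-stationary linear bandits now have guarantees based on other mechanisms. Wei and Luo [16] gave a black-box reduction, Gerogiannis et al. [6] combined stationary learners with change detectors, and Hu et al. [8] reduced drift to misspecification. These works do not analyze a learner that filters labels by its own residuals. Ben Yahmed et al. [2] studied ungated LinUCB with an undersized radius. They proved sublinear regret on curved action sets and linear regret on a polygon. Lattimore et al. [11] showed that misspecification can lock LinUCB onto a zero arm, a device we also use. In our setting the reward model is exact, and no choice of radius removes the loss.

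The closest work lies outside the bandit literature. Johansen and Nielsen [9] studied regression that repeatedly deletes large residuals and refits on the whole sample. Our $1-\kappa$ is the contraction coefficient of that iteration. A slave model, in contrast, never revisits a decision. In stochastic approximation with gain $\kappa/n$, the threshold $\kappa=1/2$ and the slow rate $n^{-\kappa}$ are classical [4]. Related slowdowns occur in self-referential least-squares learning [14] and in interacting Kalman filters [10]. The constant $1/2$ also appears in the positive real condition of recursive identification [13].

We do not claim the scalar threshold as new. Our upper bound uses the familiar recursion for the design-weighted error, as in Dani et al. [5], and our correction adapts the classical idea of normalizing a gain by the slope of the mean drift. The scalar theory suggests a loss that does not depend on $d$. To our knowledge, the dimension-dependent exponent, its matching lower bound, and the guarantees for gated regression under arbitrary arm pools are new.

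## 3 METHODOLOGY

We first fix the setting, then describe the gated learner and its correction, and finally analyze their regret.

### 3.1 Problem Setting and Formulation

In round $t\le T$, the learner chooses $x_t$ from a finite pool $\mathcal A_t$ in the unit ball of $\mathbb R^d$ and observes

$$r_t=x_t^\top\theta^*+\eta_t,\qquad \|\theta^*\|\le S.$$

The noise $\eta_t\sim N(0,1)$ is independent of the past. Any other noise level is covered by rescaling the rewards. The regret is

$$\mathbf R(T)=\sum_{t\le T}\max_{x\in\mathcal A_t}(x-x_t)^\top\theta^*.$$

Our upper bounds allow adaptively chosen pools. Our lower bounds use pools fixed in advance.

The gate has a margin $c>0$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put $p=2\Phi(c)-1$, $\delta_1=1-p$, and

$$\kappa(h)=\operatorname{Var}(\eta\mid|\eta|\le h)=1-\frac{2h\varphi(h)}{2\Phi(h)-1}.$$

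We abbreviate

$$\kappa=\kappa(c),\qquad \beta=\tfrac12-\kappa,\qquad \gamma=d\,(1-2\kappa)_+,\qquad\bar\gamma=\min\{1,\gamma\}.$$

The function $\kappa(\cdot)$ increases from $0$ to $1$. It equals $1/2$ at $c^*\approx1.400$, which corresponds to $\delta^*\approx0.1615$.

Throughout, $c$, $S$ and the ridge parameter $\lambda$ are fixed positive constants. Implicit constants may depend on them, and on $d$ except where $d$ is displayed.

### 3.2 Gated Linear UCB

**Slave model.** A *radius schedule* is any deterministic sequence $0\le\alpha_0\le\alpha_1\le\cdots$. It may depend on $T$ and on all the constants above.

> **Algorithm 1: Gated LinUCB**
>
> Set $A_1=\lambda I$, $\hat\theta_1=0$, $n_1=0$. For $t=1,\dots,T$:
>
> 1. Choose $x_t\in\mathcal A_t$ maximizing the index $x^\top\hat\theta_t+\alpha_{n_t}\|x\|_{A_t^{-1}}$.
> 2. Set $B_t=\alpha_{n_t}\|x_t\|_{A_t^{-1}}$ and observe the residual $u_t=r_t-x_t^\top\hat\theta_t$.
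> 3. Set $g_t=\mathbf 1\{|u_t|\le c+B_t\}$ and $n_{t+1}=n_t+g_t$.
> 4. Set $A_{t+1}=A_t+g_tx_tx_t^\top$ and $\hat\theta_{t+1}=\hat\theta_t+g_t\mu_tu_tA_{t+1}^{-1}x_t$.

Unless stated otherwise, $\mu_t=1$. This is ridge regression on the accepted observations, and is the slave model of [17]. We call a schedule *polylogarithmic* if $\alpha_T$ and $1/\alpha_0$ are at most a fixed power of $\ln T$. The schedule of [17] is of this kind.

**Master model.** We consider the single-slave version of dLinUCB. Let $\tilde\tau$ be the smaller of the slave's age and a window length $\tau$. The master replaces the slave when the fraction of rejections in the last $\tilde\tau$ rounds, called its badness, reaches

$$\delta_1+\sqrt{\ln(1/\delta_2)/(2\tilde\tau)}.\tag{1}$$

We read the noise margin in [17] as the positive two-sided Gaussian quantile, and its badness as an exact window average.

**Corrected update.** The corrected learner uses $\mu_t=1/\kappa(c+B_t)$. Rejected observations still have no effect on it.

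### 3.3 Regret Analysis

Define

$$w_t=\hat\theta_t-\theta^*,\qquad z_t=x_t^\top w_t,\qquad V_t=w_t^\top A_tw_t,\qquad D_t=\det(A_t/\lambda).$$

Let $q_t=x_t^\top(A_t+x_tx_t^\top)^{-1}x_t$ and $L(n)=d\ln(1+n/(\lambda d))$. Since $D_t/D_{t+1}=1-g_tq_t$, the trace bound on the determinant gives

$$\sum_{i<t}g_iq_i\le\ln D_t\le L(n_t).\tag{2}$$

We begin with a confidence bound that accounts for the gate. Proofs omitted here are in the appendix.

**Theorem 1 (Confidence bound).** *Let $\delta\in(0,1)$ and $\ell=\ln(2/\delta)$, and let $\nu$ be the first round with $|z_t|>B_t/2$. There is a constant $C$, depending only on $c$, such that for any schedule each statement below holds with probability at least $1-\delta$, simultaneously for all $t\le\min\{\nu,T\}$.*

*(a) If $\kappa>1/2$, then $V_t\le\lambda S^2+C(L(n_t)+\ell)$.*

*(b) If $\kappa\le1/2$, then $V_t\le C\big(\lambda S^2+\ell+\ell L(T)\big)D_t^{1-2\kappa}$.*

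*(c) With the corrected update, the bound in (a) holds for every $c>0$.*

**Corollary 2 (Upper regret bounds).** *If $\kappa>1/2$, or if the corrected update is used, a schedule with $\alpha_T=O(\sqrt{d\ln T})$ gives $\mathbb E\mathbf R(T)=O(d\sqrt T\ln T)$. If $\kappa\le1/2$, a suitable schedule gives the uncorrected learner $\mathbb E\mathbf R(T)=O(T^{(1+\gamma)/2}\ln^{3/2}T)$.*

*Proof.* Take $\delta=1/T$. Let $\alpha_n^2$ be four times the relevant bound in Theorem 1, with $n_t$ replaced by $n$ and $D_t$ by $e^{L(n)}$. On the event of that theorem, Cauchy–Schwarz gives $|z_t|\le B_t/2$ for $t\le\min\{\nu,T\}$. Hence $\nu>T$, and $V_t\le\alpha_{n_t}^2$ in every round.

Call round $t$ *valid* if $V_t\le\alpha_{n_t}^2$. This is determined before $r_t$ is drawn. By optimism, a valid round has regret at most

$$\min\{2S,2B_t\}\le2(S+\alpha_T)\sqrt{2q_t}.$$

A valid round is accepted whenever $|\eta_t|\le c$, so (2) gives $\mathbb E\sum_{t\text{ valid}}q_t\le L(T)/p$. Therefore

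$$\mathbb E\mathbf R(T)\le2(S+\alpha_T)\sqrt{2TL(T)/p}+2S.$$

In case (b) we have $\alpha_T=O(T^{\gamma/2}\ln T)$, which gives the last claim. ∎

The determinant in Theorem 1(b) is what brings $d$ into the exponent. The following arm sequences show that this loss is real.

A *phase* with direction $a\in\mathbb R^d$, growth $M\ge2$ and length $N$ offers the single arm $\rho_ia$ in its rounds $i=0,\dots,N-1$, where

$$\rho_i^2=M^{(i+1)/N}-M^{i/N}\le M\ln M/N.$$

Let $e_1,\dots,e_d$ be the coordinate vectors, and write $w^{(j)}=e_j^\top w$. For a large parameter $Q\le T$ we use two kinds of phases.

- *Amplification $j$* has $a=e_j$ and $M=Q$.
- *Transfer $j$* has $a=\sqrt Q\,e_j+e_{j+1}$ and $M=2$.

The *chain* runs amplification 1, transfer 1, amplification 2, and so on. If $Q\ln T=o(N)$, all its arms lie in the unit ball for large $T$.

A random sequence is *of order one* if, for some constant $K$, it lies in $[1/K,K]$ with probability tending to one as $T\to\infty$. The letter $H$ denotes such a sequence and may change between occurrences.

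**Theorem 3 (Exact regret exponent).** *Let $\mathbf R^*(T)$ be the infimum over radius schedules of the worst-case expected regret of Algorithm 1. For every $d\ge1$ and $c>0$,*

$$\Omega\big(T^{(1+\bar\gamma)/2}/\ln^4T\big)\le\mathbf R^*(T)\le O\big(T^{(1+\bar\gamma)/2}\ln^{3/2}T\big).$$

*The lower bound holds with pools of at most two arms, fixed in advance.*

*Proof.* **Step 1: Reduction to two cases.** The upper bound follows from Corollary 2 and $\mathbf R(T)\le2ST$.

If $\gamma=0$, use the pool $\{e_1,-e_1\}$ and $\theta^*=\pm e_1/\sqrt T$. The two laws of the history have Kullback–Leibler divergence $2$, so the standard two-point argument gives regret $\Omega(\sqrt T)$ for any learner.

Now let $\gamma>0$, fix an arbitrary schedule for each $T$, and put

$$Q=(T/\ln^4T)^{1/\max\{1,\gamma\}},\qquad\bar\alpha=Q^{\gamma/2}/\ln^2T,\qquad n^*=\lfloor pT/4\rfloor.$$

Note that $Q^{d\beta}=Q^{\gamma/2}=(T/\ln^4T)^{\bar\gamma/2}$. We treat separately the horizons with $\alpha_{n^*}\le\bar\alpha$ and those with $\alpha_{n^*}>\bar\alpha$.

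**Step 2: A small radius abandons the best arm.** Suppose $\alpha_{n^*}\le\bar\alpha$. Set

$$N=\lfloor n^*/(2d)\rfloor,\qquad \Delta=\min\Big\{S,\frac{Q^{(\gamma-1)/2}}{2\ln T}\Big\},\qquad\theta^*=\Delta e_d.$$

Run the chain through amplification $d$. Then offer $\{0,e_d\}$ for $N$ rounds, and $\{0\}$ thereafter. The radius is at most $\bar\alpha$ in the first $2dN$ rounds.

Lemma 5 below applies with $J=d$. Indeed, $N=\Theta(T)$, $Q\le T/\ln^4T$ and $Q^{d\beta}\le\sqrt T/\ln^2T$. Also $e_1^\top\theta^*=0$ if $d\ge2$, while for $d=1$ we have $\gamma<1$ and $\Delta\to0$.

At the end of the chain, with probability at least $1/2-o(1)$, we therefore have

$$w^{(d)}\le-Q^{(\gamma-1)/2}/\ln T\qquad\text{and}\qquad\|e_d\|_{A^{-1}}\le K/\sqrt Q$$

for a constant $K$. The index of $e_d$ is then at most

$$Q^{(\gamma-1)/2}\Big(\frac1{2\ln T}-\frac1{\ln T}+\frac K{\ln^2T}\Big)<0.$$

The learner chooses the zero arm, which changes neither $A$ nor $\hat\theta$. It does so in all $N$ rounds, and its regret is $N\Delta=\Omega(T^{(1+\bar\gamma)/2}/\ln T)$.

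**Step 3: A large radius keeps a bad arm.** Suppose $\alpha_{n^*}>\bar\alpha$. Let $\theta^*=-Se_1$ and $\rho=\bar\alpha/(4S\sqrt T)=o(1)$. Offer $\{0\}$ for $\lfloor T/2\rfloor$ rounds and $\{0,\rho e_1\}$ thereafter.

With probability $1-o(1)$, at least $n^*$ observations are accepted in the first half. The radius then exceeds $\bar\alpha$ throughout the second half. The matrix $A_t$ is diagonal, and for large $T$,

$$(A_t)_{11}\le\lambda+\rho^2T\le\bar\alpha^2/(4S^2).$$

Apply Theorem 1(b) with $\delta=1/4$. Since $\kappa>0$ and $\bar\alpha$ grows polynomially, with probability at least $3/4$,

$$V_t=O(\bar\alpha^{2-4\kappa}\ln T)<\bar\alpha^2/4\qquad\text{for all }t\le\min\{\nu,T\}.$$

On these two events $\nu>T$, because $z_t=B_t=0$ in the first half and $|z_t|\le B_t/2$ in the second. Moreover,

$$\sqrt{(A_t)_{11}}\;\hat\theta_t^{(1)}\ge-S\sqrt{(A_t)_{11}}-\sqrt{V_t}>-\bar\alpha.$$

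Thus $\rho e_1$ has positive index throughout the second half. The regret is at least

$$S\rho T/2=\bar\alpha\sqrt T/8=\Omega\big(T^{(1+\bar\gamma)/2}/\ln^4T\big).$$

In both cases the stated regret occurs with probability bounded away from zero, which proves the lower bound. ∎

We now state the two lemmas behind Step 2. Within a phase, index all quantities by $i$, and put

$$y_i=a^\top w_i,\qquad s_i=1/(a^\top A_i^{-1}a).$$

The Sherman–Morrison formula shows that $s_{i+1}=s_i+g_i\rho_i^2$ and that $s_iA_i^{-1}a$ is constant. Consequently,

$$y_{i+1}=y_i+g_i\rho_iu_i/s_{i+1},\qquad w_i=w_0+(y_i-y_0)\,s_0A_0^{-1}a.\tag{3}$$

**Lemma 4 (One phase).** *Let $0<\kappa<1/2$. For each $T$, consider a phase with $2\le M\le T$ during which the radius is at most $\bar\alpha$. Suppose that $s_0$ is of order one, that $y_0=O_P(Y)$ for a deterministic $Y\ge1$, and that*

$$(\bar\alpha+YM^\beta)\ln^{3/2}T=o(\sqrt N).$$

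*Then the following hold.*

*(i) $(s_N-s_0)/M$ is of order one.*

*(ii) $y_N=(1+o_P(1))(s_N/s_0)^{-\kappa}(y_0+W)$ with $W=O_P(1)$. If $s_0=\lambda$ and $M\to\infty$, then $W$ converges in law to a nondegenerate centered Gaussian.*

*(iii) $\max_i|y_i|\sqrt{s_i}=O_P(YM^\beta)$ and $\max_i\rho_i/\sqrt{s_i}=O_P(\sqrt{\ln T/N})$.*

**Lemma 5 (Error along the chain).** *Let $0<\kappa<1/2$ and $J\le d$. Suppose that the radius is at most $\bar\alpha$, and that*

$$Q\to\infty,\qquad Q\ln T=o(N),\qquad(\bar\alpha+Q^{J\beta})\ln^{3/2}T=o(\sqrt N),\qquad e_1^\top\theta^*\to0.$$

*There is a variable $W$, converging in law to a nondegenerate centered Gaussian, such that for every $j\le J$:*

*(i) After amplification $j$, $Q(A^{-1})_{jj}$ is of order one and $\sqrt Q\,w^{(j)}=(-1)^{j-1}Q^{j\beta}(HW+o_P(1))$.*

*(ii) After transfer $j$, if $j<d$, $w^{(j+1)}=(-1)^jQ^{j\beta}(HW+o_P(1))$.*

*In particular, each of these two errors is at most $-Q^{j\beta}/\ln T$ with probability tending to $1/2$, and at least $Q^{j\beta}/\ln T$ with probability tending to $1/2$.*

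During an amplification, the confidence width shrinks by $Q^{-1/2}$ while the error shrinks only by $Q^{-\kappa}$. A transfer then moves a constant fraction of the normalized error to a coordinate that has hardly been observed. This is why the factor $Q^\beta$ is gained $d$ times.

One might expect the master to remove so inaccurate a slave. The next theorem shows that it need not.

**Theorem 6 (The master does not detect the failure).** *Let $d\ge2$ and $0<\kappa<1/2$. Run single-slave dLinUCB with a polylogarithmic schedule, any window $\tau$, and $\delta_2\le1/(2T)$. There is a stationary instance, with pools of at most two arms fixed in advance, such that for every fixed $\varepsilon\in(0,1)$,*

$$\mathbb P\big(\mathbf R(T)\ge\varepsilon ST/2\big)\ge(1-\varepsilon)/2-o(1).$$

The condition on $\delta_2$ is the one prescribed in [17] for a stationary period of length $T$.

*Proof.* **Step 1: The slave is trapped.** Take $\theta^*=Se_2$, $Q=T^{1/8}$ and $N=\lceil\sqrt T\rceil$. Run amplification 1 and transfer 1, and then always offer $\{0,e_2\}$.

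Consider the slave without its master. By Lemma 5 with $J=1$, with probability at least $1/2-o(1)$ the index of $e_2$ after the two phases is at most

$$S-Q^\beta/\ln T+\alpha_T/\sqrt\lambda<0.$$

The slave then chooses the zero arm in every remaining round.

**Step 2: Its rejection probability stays nominal.** By Lemma 4(iii), uniformly over both phases, $B_i+|z_i|=o_P(1)$ and

$$\frac{z_i^2}{B_i}\le\frac{y_i^2s_i}{\alpha_0}\cdot\frac{\rho_i}{\sqrt{s_i}}=O_P\Big(\frac{Q^{2\beta}}{\alpha_0}\sqrt{\frac{\ln T}N}\Big)=o_P(1).$$

By Lemma 8 in the appendix, the acceptance probability is at least $p+B_i/C-Cz_i^2$. With probability $1-o(1)$, this is at least $p$ throughout both phases. The zero arm is accepted with probability exactly $p$.

Let $\nu'$ be the first round whose conditional rejection probability exceeds $\delta_1$. We have shown that, with probability at least $1/2-o(1)$, the slave is trapped and $\nu'>T$.

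**Step 3: No alarm is raised.** The indicators $(1-g_t)\mathbf 1\{t<\nu'\}$ have conditional means at most $\delta_1$. By the Azuma–Hoeffding inequality, their average over a given window reaches (1) with probability at most $\delta_2$. The probability that this happens by round $\varepsilon T$ is at most $\varepsilon/2$.

Until its first alarm, dLinUCB coincides with the slave alone. With the claimed probability, its regret is therefore at least $S(\lfloor\varepsilon T\rfloor-2N)\ge\varepsilon ST/2$ for large $T$. ∎

**Remark 1 (Relation to the analysis of dLinUCB).** The confidence theorem of [17] asserts, for every $\delta_1\in(0,1)$, that $|u_t|\le c+B_t$ with probability at least $1-\delta_1$. If $e_2$ is offered alone after the two phases above, Lemma 5 shows that this probability tends to zero. The assertion therefore fails for $\delta_1>\delta^*$. For $\delta_1<\delta^*$, Theorem 1(a) supplies a valid replacement. The regret theorems of [17] restrict $\delta_1$ further through a detectability condition, and we do not claim to contradict them.

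**Remark 2 (No rejection rate is safe for all bounded noise).** Lemmas 4 and 5 and Theorem 6 use the noise distribution only through Lemma 8. They thus hold for i.i.d. noise with any density covered by that lemma, provided $0<\kappa<1/2$ and $\delta_1=1-p$. For the density proportional to $2-y^2$ on $[-1,1]$, every $c\in(0,1)$ gives

$$\kappa=\frac{2c^2}{6-c^2}\in(0,2/5).$$

With this noise, Theorem 6 applies to every $\delta_1\in(0,1)$.

## 4 EVALUATIONS

We report no experiments. Table 1 evaluates the exponent of Theorem 3, including the dimensions $6$ and $25$ used with the real datasets in [17].

**Table 1: Best achievable regret exponent of the uncorrected learner.**

| $\delta_1$ | $c$ | $\kappa$ | $d=1$ | $d=6$ | $d=25$ |
|---|---|---|---|---|---|
| 0.05 | 1.960 | 0.759 | 0.5 | 0.5 | 0.5 |
| 0.10 | 1.645 | 0.623 | 0.5 | 0.5 | 0.5 |
| 0.17 | 1.372 | 0.485 | 0.515 | 0.587 | 0.863 |
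| 0.20 | 1.282 | 0.438 | 0.562 | 0.874 | 1 |
| 0.30 | 1.036 | 0.310 | 0.690 | 1 | 1 |

The exponent reaches one at $\kappa=\frac12-\frac1{2d}$, so the transition sharpens as the dimension grows. For $d=25$, it takes place entirely between $\delta_1\approx0.162$ and $\delta_1\approx0.173$. The corrected learner has exponent $1/2$ in every cell. These are asymptotic worst-case values, and they do not predict performance on a particular dataset.

## 5 CONCLUSIONS & FUTURE WORK

We determined the regret exponent of a LinUCB model that learns only from feedback close to its own predictions. The gate costs only a constant factor in the regret bound when it retains more than half of the Gaussian noise variance. When it retains less, errors compound across dimensions, and neither the radius nor the badness test repairs them. Rescaling the accepted residuals does.

Our lower bounds keep $\lambda$ fixed and use changing pools with arms of different lengths. The exponent for a fixed pool, or with $\lambda$ tuned to the horizon, remains open. It would also be useful to know whether a master with several concurrent slaves can escape Theorem 6.

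## APPENDIX

### A.1 Additional Theorems

Besides the inequalities of Doob and Azuma–Hoeffding, we use two standard facts.

- *Ville's inequality* [15]. A nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- *The martingale central limit theorem* [7, Corollary 3.1]. Suppose a sequence of centered martingales has increments bounded by constants tending to zero, and total conditional variances converging in probability to a constant $\varsigma^2$. Then the terminal values converge in law to $N(0,\varsigma^2)$.

For $z\in\mathbb R$ and $h>0$, let $\pi(z,h)=\mathbb P(|\eta-z|\le h)$. Let $U$ have the law of $\eta-z$ conditioned on this event. Write

$$v(z,h)=\operatorname{Var}U,\qquad\mathbb EU=-k(z,h)\,z,$$

with $k(0,h)$ defined by continuity.

**Lemma 7 (Truncated Gaussian noise).**

*(i) $\mathbb Ee^{\psi(U-\mathbb EU)}\le e^{\psi^2/2}$ for all real $\psi$.*

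*(ii) If $|z|\le h-c$, then $\pi(z,h)\ge p$ and $k(z,h)\ge\kappa$.*

*(iii) If $|z|\le h/2$, then $k(z,h)\ge\frac7{12}\kappa(h)$.*

*(iv) $h(1-\kappa(h))\le1$.*

*Proof.* We first recall why the variance of a truncated normal grows with the interval (cf. [3]). Let $X$ be standard normal conditioned on $[b_1,b_2]$. Then

$$\frac{\partial\operatorname{Var}X}{\partial b_2}=\frac{\varphi(b_2)}{\Phi(b_2)-\Phi(b_1)}\big((b_2-\mathbb EX)^2-\operatorname{Var}X\big).$$

The nonnegative variable $Z=b_2-X$ has a log-concave survival function, so $\mathbb P(Z>s+t)\le\mathbb P(Z>s)\mathbb P(Z>t)$. Integrating over $s,t\ge0$ gives $\mathbb EZ^2\le2(\mathbb EZ)^2$. The derivative is therefore nonnegative. The left endpoint is symmetric. Hence

$$v(z,h)\le1,\qquad v(z,h)\ge\kappa(h-|z|)\quad\text{for }|z|<h.$$

The density of $U$ is proportional to $e^{-u^2/2-zu}$ on $[-h,h]$. The second derivative of its log moment generating function at $\psi$ is $v(z-\psi,h)\le1$, which proves (i).

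Also $\partial_z\mathbb EU=-v(z,h)$, so $k(z,h)=\int_0^1v(sz,h)\,ds$. This proves the bound on $k$ in (ii). The bound on $\pi$ holds because $[z-h,z+h]\supseteq[-c,c]$.

The ratio $\kappa(h)/h^2$ is the second moment of the density proportional to $e^{-h^2y^2/2}$ on $[-1,1]$. Its derivative in $h^2$ is $-\operatorname{Var}(y^2)/2\le0$. So for $|z|\le h/2$,

$$k(z,h)\ge\int_0^1\kappa\big((1-s/2)h\big)\,ds\ge\kappa(h)\int_0^1(1-s/2)^2ds=\tfrac7{12}\kappa(h).$$

Part (iv) is immediate for $h\le1$. For $h>1$ it follows from $2h^2\varphi(h)<0.6<2\Phi(1)-1$. ∎

**Lemma 8 (Local behavior of the gate).** *Let the noise have an even density $f$ that is positive and $C^2$ on a neighborhood of $[-c,c]$. Put $p=\int_{-c}^cf$, $\kappa=1-2cf(c)/p$ and $v_0=v(0,c)>0$. There is a constant $C$ such that, whenever $B\ge0$ and $B+|z|$ is small enough,*

$$|k(z,c+B)-\kappa|+|v(z,c+B)-v_0|\le C(B+|z|),$$

$$\pi(z,c+B)\ge p+B/C-Cz^2.$$

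*Proof.* The functions $\pi$, $\mathbb EU$ and $v$ are $C^2$ near $(0,c)$. The first is even in $z$ and the second is odd. At $(0,c)$,

$$\partial_h\pi=2f(c)>0,\qquad\partial_z\mathbb EU=\frac1p\int_{-c}^cuf'(u)\,du=-\kappa.$$

Both claims follow from Taylor's theorem and the identity $k(z,h)=-\int_0^1(\partial_z\mathbb EU)(sz,h)\,ds$. ∎

### A.2 Proof of Theorems and Lemmas

Let $\mathcal G_t$ be generated by the history before round $t$, the arm $x_t$ and the acceptance bit $g_t$. Put $k_t=k(z_t,c+B_t)$. On an accepted round, write

$$u_t=-k_tz_t+\xi_t.$$

Given $\mathcal G_t$, the variable $\xi_t$ is centered with variance $v(z_t,c+B_t)$. On rejected rounds set $\xi_t=0$. Note that $A_{t+1}$ is $\mathcal G_t$-measurable.

**Proof of Theorem 1.**

**Step 1: An identity.** On an accepted round,

$$V_{t+1}=V_t+z_t^2+2\mu_tz_tu_t+q_t\mu_t^2u_t^2.$$

With $\zeta_t=z_t+\mu_tu_t$, this becomes

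$$V_{t+1}-V_t=(1-q_t)\big[(1-2\mu_tk_t)z_t^2+2\mu_tz_t\xi_t\big]+q_t\zeta_t^2.\tag{4}$$

Rejected rounds leave $V_t$ unchanged, and $V_1\le\lambda S^2$. All sums below run over accepted rounds $i<t$, where $t\le\min\{\nu,T\}$. In these rounds $|z_i|\le B_i/2$, so parts (ii) and (iii) of Lemma 7 apply.

**Step 2: Two concentration bounds.** Acceptance has probability at least $p$, and $\mathbb Ee^{\eta^2/4}=\sqrt2$. On an accepted round, Jensen's inequality therefore gives

$$\mathbb E[e^{q_i\eta_i^2/4}\mid\mathcal G_i]\le(\sqrt2/p)^{q_i}.$$

By Ville's inequality and (2), with probability at least $1-\delta/2$, for all such $t$,

$$\sum q_i\eta_i^2\le4\ln(\sqrt2/p)\,L(n_t)+4\ell.$$

We have $\zeta_i=\mu_i\eta_i-(\mu_i-1)z_i$. For either update, Lemma 7(iv) gives $|\zeta_i|\le(|\eta_i|+1)/\kappa$. Hence, for a constant $C_1$ depending only on $c$,

$$\sum q_i\zeta_i^2\le C_1(L(n_t)+\ell).\tag{5}$$

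Next fix $\psi>0$ and $\mathcal G_i$-measurable coefficients $F_i$. By Lemma 7(i) and Ville's inequality, with probability at least $1-\delta/2$, for all such $t$,

$$\sum2F_i\xi_i\le2\psi\sum F_i^2+\ell/\psi.\tag{6}$$

**Step 3: Parts (a) and (c).** By Lemma 7, $2\mu_ik_i-1\ge b$, where $b=2\kappa-1$ in (a) and $b=1/6$ in (c). Take $F_i=\mu_i(1-q_i)z_i$ and $\psi=b\kappa^2/2$. Since $\mu_i\le1/\kappa$, we have $2\psi F_i^2\le b(1-q_i)z_i^2$. Summing (4) and applying (5) and (6) gives

$$V_t\le\lambda S^2+C_1(L(n_t)+\ell)+\frac{2\ell}{b\kappa^2}.$$

**Step 4: Part (b).** Now put $b=1-2\kappa\ge0$ and $\bar V_i=V_iD_i^{-b}$. Cauchy–Schwarz gives $(1-q_i)z_i^2\le q_iV_i$. Also $(1+bq_i)(1-q_i)^b\le1$. On an accepted round, (4) therefore implies

$$\bar V_{i+1}\le\bar V_i+2F_i\xi_i+q_i\zeta_i^2,\qquad F_i=D_{i+1}^{-b}(1-q_i)z_i,$$

and $F_i^2\le q_i\bar V_i$. Take $\psi=1/(4L(T))$. By (2), (5) and (6),

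$$\bar V_t\le\lambda S^2+C_1(L(T)+\ell)+4\ell L(T)+\tfrac12\max_{i\le t}\bar V_i.$$

Taking the maximum over $t\le\min\{\nu,T\}$ and rearranging proves (b). ∎

**Proof of Lemma 4.** By hypothesis, there is a deterministic $\omega=\omega_T>0$ with

$$\omega\ln T\to0,\qquad(\bar\alpha+YM^\beta)\sqrt{\ln T/N}=o(\omega).\tag{7}$$

Fix $K$ such that $s_0\in[1/K,K]$ with probability tending to one. We work on this event, which is determined when the phase starts. Let $\nu$ now denote the first $i<N$ with $B_i+|z_i|>\omega$ or $q_i>\omega^2$, and set $\nu=N$ if there is none. For large $T$, Lemma 8 applies in all rounds before $\nu$.

**Step 1: The precision.** Let $m_i=M^{i/N}$, so that $\rho_i^2/m_i=M^{1/N}-1=O(\ln T/N)$. Before $\nu$, the acceptance probability $\pi_i$ is at least $p/2$. The martingale

$$X_i=\sum_{l<\min\{i,\nu\}}(g_l-\pi_l)\rho_l^2/m_l$$

has variance $O(\ln^2T/N)=o(1)$. By Doob's inequality, $\max_i|X_i|=o_P(1)$. For $i\le\nu$, summation by parts gives

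$$\Big|\sum_{l<i}(g_l-\pi_l)\rho_l^2\Big|\le2m_i\max_l|X_l|.$$

Thus, uniformly for $i\le\nu$,

$$\tfrac p2(m_i-1)-o_P(1)\,m_i\le s_i-s_0\le m_i-1.\tag{8}$$

In particular $s_i\ge(\min\{1/K,p/2\}-o_P(1))\,m_i$. So $\rho_i/\sqrt{s_i}=O_P(\sqrt{\ln T/N})$ uniformly over the rounds $i\le\nu$.

**Step 2: The drift.** By (3),

$$y_{i+1}=(1-g_ik_iq_i)y_i+g_i\rho_i\xi_i/s_{i+1}.$$

Let $P_i=\prod_{l<i}(1-g_lk_lq_l)$, and note that $s_0/s_i=\prod_{l<i}(1-g_lq_l)$. For $l<\nu$, Lemma 8 gives

$$\ln(1-k_lq_l)=\kappa\ln(1-q_l)+O(\omega q_l).$$

Moreover $\sum_l g_lq_l\le\ln(s_N/s_0)\le\ln(1+KM)=O(\ln T)$. By (7),

$$P_i=(1+o(1))(s_i/s_0)^{-\kappa}\qquad\text{for }i\le\nu,\tag{9}$$

where the $o(1)$ term has a deterministic bound that is uniform in $i$.

**Step 3: The noise.** For $i\le\nu$ we have $y_i=P_i(y_0+W_i)$, where

$$W_i=\sum_{l<\min\{i,\nu\}}\frac{g_l\rho_l\xi_l}{s_{l+1}P_{l+1}}.$$

This is a martingale for $(\mathcal G_i)$. By (9) and Lemma 8, its total conditional variance is

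$$(v_0+o(1))\,s_0^{-2\kappa}\sum_{l<\nu}(s_{l+1}-s_l)\,s_{l+1}^{2\kappa-2}\le\frac{v_0+o(1)}{(1-2\kappa)s_0}.\tag{10}$$

Doob's inequality gives $\max_i|W_i|=O_P(1)$. Together with (8) and (9), this gives

$$\max_{i\le\nu}|y_i|\sqrt{s_i}=O_P(YM^\beta).$$

**Step 4: Removing the stopping time.** By (7) and the preceding steps, uniformly over the rounds $i\le\nu$,

$$B_i+|z_i|\le(\bar\alpha+|y_i|\sqrt{s_i})\frac{\rho_i}{\sqrt{s_i}}=o_P(\omega),\qquad q_i\le\frac{\rho_i^2}{s_i}=o_P(\omega^2).$$

Hence $\mathbb P(\nu<N)\to0$. This proves (i), (iii) and the first claim of (ii), with $W=W_N$.

**Step 5: The Gaussian limit.** Suppose $s_0=\lambda$ and $M\to\infty$. Then $s_N\to\infty$ in probability, and $s_{l+1}/s_l\to1$ uniformly for $l<\nu$. The sum in (10) is a Riemann sum for $\int_\lambda^\infty s^{2\kappa-2}ds$. The conditional variance thus converges in probability to $v_0/((1-2\kappa)\lambda)>0$.

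Before $\nu$, we have $|\xi_l|\le2(c+\omega)$. By (9), each increment of $W_i$ is $O(\sqrt{q_l}\,s_{l+1}^{-\beta})=O(\omega)$. The martingale central limit theorem completes the proof. ∎

**Proof of Lemma 5.** We apply Lemma 4 to each phase in turn. In every application $YM^\beta\le2Q^{J\beta}$, so its growth condition holds.

*Amplification 1.* Here $s_0=\lambda$ and $y_0=-e_1^\top\theta^*=o(1)$. Take $Y=1$. Lemma 4 shows that $Q/s_N$ is of order one and that

$$\sqrt Q\,y_N=Q^\beta(HW+o_P(1)),$$

where $W$ has a nondegenerate centered Gaussian limit. This is (i) for $j=1$.

*Transfer $j$.* Assume (i) for $j$, and let $Z=\sqrt Q\,w^{(j)}$ at the start of the transfer. All earlier arms lie in the span of $e_1,\dots,e_j$. Hence $A_0e_{j+1}=\lambda e_{j+1}$ and $w_0^{(j+1)}=-e_{j+1}^\top\theta^*=O(1)$.

It follows that $1/s_0=Q(A_0^{-1})_{jj}+1/\lambda$ is of order one and that $y_0=Z+O(1)$. Lemma 4 with $Y=Q^{j\beta}$ gives

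$$y_N=P\,(y_0+O_P(1)),\qquad P=(1+o_P(1))(s_N/s_0)^{-\kappa}.$$

Since $(s_N-s_0)/s_0$ is of order one and $\kappa>0$, the factor $1-P$ is of order one. By (3),

$$w_N^{(j+1)}=w_0^{(j+1)}+\frac{s_0}\lambda(y_N-y_0)=-\frac{s_0}\lambda(1-P)Z+O_P(1).$$

This proves (ii) for $j$.

*Amplification $j+1$.* Assume (ii) for $j<J$. The transfer added at most $\sum_i\rho_i^2=1$ to the diagonal entry $j+1$ of $A$. At the start of the amplification, therefore,

$$\lambda\le s_0=1/(A_0^{-1})_{j+1,j+1}\le(A_0)_{j+1,j+1}\le\lambda+1.$$

Lemma 4 with $Y=Q^{j\beta}$ shows that $Q/s_N$ is of order one and that $\sqrt Q\,y_N=Q^\beta H\,(y_0+O_P(1))$. This proves (i) for $j+1$.

Finally, each of the finitely many factors $H$ is bounded below by a positive constant with probability tending to one. The limit law of $W$ is symmetric and has no atom at zero. This gives the last assertion. ∎
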